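# Greedy mixtures in weak distances and the choice of Gaussian bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a greedy mixture is closer to its target in weak distances than its Hellinger bound suggests. Consider the K-divergence greedy algorithm with Barron's weights, applied to a mixture with finite complexity constant. We show that passing the approximation back through Bayes' rule recovers the mixing distribution with total variation error $O(1/k)$, on average over the last half of the first $k$ steps. Independent sampling gives only $1/\sqrt k$. Under an envelope condition, a similar bound with a logarithmic factor holds at every step.

We then run the algorithm on the Gaussian smoothing of a density, with bandwidth $\sigma$. Over densities bounded by 1 on $[-10,10]$, the worst-case Kolmogorov error of the best of the first $k$ mixtures has exact order $\min\{1,\sigma+1/(k\sigma)\}$. Thus $\sigma\propto1/k$ can fail to converge, $\sigma\propto1/\sqrt k$ gives the rate $1/\sqrt k$, and no bandwidth does better. If bounded support is relaxed to a bound on the moment of order $s\ge1$, the exact rate is $k^{-s/(2s+1)}$.

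## 1 Introduction

Jones [1992] and Barron [1993] showed that greedy approximation in a Hilbert space can achieve squared error of order $1/k$ with $k$ terms. The reason is that the best new term is at least as good as a randomly drawn one. Li [1999] and Li and Barron [1999] carried this argument over to mixtures with bounded density ratios. Brinda [2018] and Lardy et al. [2024] weakened that assumption, and Campbell and Li [2019] treated combinations of root densities. The manuscript [S] avoids the assumption by using K-divergence. The Hellinger bounds from this line of work have order $1/\sqrt k$, the rate of random sampling.

The last result of [S] approximates a bounded density in Kolmogorov distance by greedy Gaussian mixtures. It suggests a bandwidth proportional to $1/k$, which would give the rate $1/\sqrt k$ if a certain complexity constant stayed bounded, and it leaves that constant's behavior open. The constant is easily seen to diverge, and the bound can then give no more than $k^{-1/4}$. However, that bound controls a weak distance by a strong one, so it need not describe the algorithm. Does greedy selection gain something in weak distances that the comparison with sampling misses?

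It does. We identify a weak distance, defined for any family, in which the averaged error obeys the same bound as the *squared* Hellinger error. For Gaussian mixtures with Barron's weights, this yields the exact worst-case Kolmogorov error of the best of the first $k$ iterates, for every $k$ and every bandwidth. On bounded densities with bounded support, the rate hoped for in [S] is correct, but it needs bandwidth of order $1/\sqrt k$. We also show that the extra logarithm in the equal-weights bound of [S] cannot be removed.

Several of our tools have precedents. The averaged bound adapts the Frank–Wolfe duality gap estimates of Clarkson [2010] and Jaggi [2013], which assume bounded curvature. Our bound for a prescribed step is modeled on the last-iterate argument of Shamir and Zhang [2013] for subgradient methods, which Bach [2015] showed to be dual to Frank–Wolfe. Here curvature is unbounded, and we use the nonnegativity of densities instead. Turning a one-sided bound on a mean-zero potential into an $L^1$ bound is familiar from greedy energy sequences [Steinerberger, 2021].

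The closest $1/k$ rate we know is for kernel herding [Chen et al., 2010]. It requires an interior-point condition that fails in infinite dimensions [Bach et al., 2012]. We need no such condition.

All proofs are collected after Section 2.

## 2 Weak approximation by greedy mixtures

Let $\Phi=\{\phi_\gamma:\gamma\in\Gamma\}$ be probability densities with respect to a $\sigma$-finite measure on $\mathcal X$, jointly measurable in $(\gamma,x)$. Fix a probability measure $Q$ on $\Gamma$. The target is the mixture $\bar\Phi_Q$, whose density we call $g:=\int\phi_\gamma\,dQ(\gamma)$.

The algorithm of [S] builds mixtures $P_j$ with densities
$$p_j=(1-\alpha_j)p_{j-1}+\alpha_j\phi_{\gamma_j},\qquad \alpha_1=1,$$
choosing each $\gamma_j$ to minimize the K-divergence¹
$$D_j:=D_K(\bar\Phi_Q\|P_j)=\int g\log\frac{2g}{g+p_j}.$$
*Barron's weights* are $\alpha_j=2/(j+1)$, *equal weights* are $\alpha_j=1/j$, and *optimal weights* are chosen jointly with $\gamma_j$. As in [S], minimizers are assumed to exist. Ties may be broken in any way.

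> ¹ Corollaries 2.2 and 2.7 of [S] display an expectation under $P$ in the objective, but they are derived from the case in which the target is the mixture. We follow the derivation and always take this expectation under $\bar\Phi_Q$.

The letters $c$ and $C$ denote positive absolute constants. We write $\operatorname{avg}_k x_j$ for the mean of $x_j$ over $\lceil k/2\rceil\le j\le k$.

Draw $\gamma\sim Q$ and then $X\sim\phi_\gamma$. Li's complexity constant for this target is $c_Q^2=\mathbb E[\phi_\gamma(X)/g(X)]$. With Barron's or optimal weights, [S] proves $D_k\le Cc_Q^2/k$. We use a truncated version, of a kind familiar from channel resolvability [Hayashi, 2006]:
$$\epsilon_k:=\mathbb E\min\Big\{1,\frac{\phi_\gamma(X)}{k\,g(X)}\Big\}\le\frac{c_Q^2}{k}.$$
It tends to zero even when $c_Q$ is infinite.

Let $Q(\cdot\mid x)$ be the posterior distribution of $\gamma$ given $X=x$, taken to be $Q$ where $g(x)=0$. Averaging the posterior over the target returns $Q$. Averaging it over the greedy mixture gives
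$$\widetilde Q_k:=\int Q(\cdot\mid x)\,dP_k(x),\qquad e_k:=d_{TV}(Q,\widetilde Q_k).$$
Equivalently, $e_k$ is the largest error that $P_k$ makes in integrating a posterior mean $\hat h(x):=\int h\,dQ(\cdot\mid x)$, over measurable $h:\Gamma\to[0,1]$.

The Hellinger bound of [S] gives $e_k\le Cc_Q/\sqrt k$. If the components were drawn independently from $Q$ and weighted equally, the order $1/\sqrt k$ could not be improved unless $X$ and $\gamma$ were independent, by the central limit theorem. Greedy selection does better.

**Theorem 2.1.** *For any $\Phi$ and $Q$, with Barron's weights or optimal weights,*
$$D_k\le24\,\epsilon_k\qquad\text{and}\qquad\operatorname{avg}_k e_j\le C\epsilon_k .$$
*With equal weights, the same bounds hold when $\epsilon_k$ is replaced by its running mean $\frac1k\sum_{j\le k}\epsilon_j$.*

To control a prescribed step, we need some control over the whole family. Let $\phi^*$ be a measurable function with $\phi_\gamma\le\phi^*$ for all $\gamma$, and put
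$$\epsilon_k^*:=\int\min\{g,\phi^*/k\}\ \ge\ \epsilon_k .$$

**Theorem 2.2.** *With Barron's weights, for every $k$,*
$$e_k\le C\epsilon_k^*\log(e/\epsilon_k^*).$$
*With equal weights, the same bound holds when $\epsilon_k^*$ is replaced by its running mean.*

In particular, an integrable envelope gives $e_k=O((\log k)/k)$ with Barron's weights.

When $c_Q$ is finite, the running mean in Theorem 2.1 reproduces the factor $1+\log k$ that Brinda [2018] and [S] obtain for equal weights. In the K-divergence bound, this factor is necessary.

**Proposition 2.3.** *There are a family $\Phi$ and a two-point $Q$ with $c_Q^2=2$ such that equal weights give $D_k\ge\log(k+1)/(200k)$ for every $k$.*

The next lemma transfers bounds on $e_k$ to any test function that is nearly a posterior mean.

**Lemma 2.4.** *Let $h:\Gamma\to[0,1]$ and $f:\mathcal X\to[0,1]$ be measurable, and let $\tau:=\mathbb E(h(\gamma)-f(X))^2$. Then*
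$$\Big|\int f\,(p_k-g)\Big|\le e_k+10D_k+2\tau .$$

For the rest of this section, $\Phi$ is the family of $N(\mu,\sigma^2)$ densities with $\mu\in\mathbb R$ and $\sigma$ fixed. Following [S], we approximate a distribution $P$ by taking $Q=P$. Suppose $P$ has a density bounded by $p_{\max}$. Then $g\le p_{\max}$, so
$$c_P^2\ge\frac1{p_{\max}}\int\phi_0^2=\frac1{2\sqrt\pi\,\sigma p_{\max}}.$$
The Kolmogorov bound of [S] has order $\sqrt{p_{\max}\sigma}+c_P/\sqrt k$, which is therefore at least $ck^{-1/4}$. Improving its first term to $p_{\max}\sigma$ would still leave $ck^{-1/3}$. Our results remove the square root from the second term as well.

Take $\phi^*=1/\sigma$, so that
$$\epsilon_k^*=\int\min\Big\{g(x),\frac1{k\sigma}\Big\}\,dx .$$
Write $d_K$ for Kolmogorov distance.

**Corollary 2.5.** *Let $P$ have a density bounded by $p_{\max}$. With Barron's weights,*
$$\operatorname{avg}_k d_K(P,P_j)\le C(p_{\max}\sigma+\epsilon_k^*),\qquad
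d_K(P,P_k)\le C\big(p_{\max}\sigma+\epsilon_k^*\log(e/\epsilon_k^*)\big).$$
*The first bound also holds with optimal weights. Both hold with equal weights when $\epsilon_k^*$ is replaced by its running mean.*

The term $\epsilon_k^*$ reflects an actual feature of the algorithm, which can ignore a region where the density is well below $1/(k\sigma)$. For $R\ge1$ and $0<bR\le1/2$, let $P^{b,R}$ have density $1-bR$ on $[0,1]$ and density $b$ on $[5,5+R]$.

**Lemma 2.6.**

*(a) There is an absolute constant $c_0\in(0,1/4]$ such that, if*
$$\sigma^2\le b\le c_0\min\{1,1/(k\sigma)\},$$
*then the algorithm for $P=P^{b,R}$ with Barron's or equal weights has $d_K(P,P_j)\ge\frac34bR$ for all $j\le k$.*

*(b) Every mixture of $N(\mu,\sigma^2)$ distributions has Kolmogorov distance at least $c\min\{1,\sigma\}$ from the uniform distribution on $[0,1]$.*

For $1\le s\le\infty$, let $\mathcal P_s$ be the distributions with density at most 1 whose $s$th absolute moment is at most $10^s$. For $s=\infty$, this means support in $[-10,10]$. Put $\nu:=s/(s+1)$, with $\nu=1$ for $s=\infty$.

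**Theorem 2.7.** *Let $\omega:=\min\{1,\ \sigma+(k\sigma)^{-\nu}\}$. With Barron's weights, for all $k\ge1$, $\sigma>0$ and $1\le s\le\infty$,*
$$c\,\omega\ \le\ \sup_{P\in\mathcal P_s}\ \min_{j\le k}d_K(P,P_j)\ \le\ \sup_{P\in\mathcal P_s}\operatorname{avg}_kd_K(P,P_j)\ \le\ C\omega,$$
*and*
$$\sup_{P\in\mathcal P_s}d_K(P,P_k)\le C\big(\sigma+(k\sigma)^{-\nu}\log(e+k\sigma)\big).$$
*The upper bound $C\omega$ also holds with optimal weights. The lower bound $c\,\omega$ also holds with equal weights.*

With Barron's weights, the best bandwidth and the resulting error therefore both have order $k^{-s/(2s+1)}$. For bounded support this is $1/\sqrt k$. Since $P$ is given, the rate is attained by keeping the best iterate. If the $k$th iterate must be used, then $\sigma=\sqrt{(\log k)/k}$ gives error $O(\sqrt{(\log k)/k})$ on $\mathcal P_\infty$.

These rates are properties of the greedy algorithm. Narrow components placed at the quantiles of $P$ achieve order $1/k$.

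The condition for convergence turns out to be the classical one from kernel density estimation.

**Corollary 2.8.** *Use Barron's or equal weights, and let $P_k$ be the result of $k$ steps at bandwidth $\sigma_k$. Then $d_K(P,P_k)\to0$ for every $P$ with a bounded density if and only if $\sigma_k\to0$ and $k\sigma_k\to\infty$.*

For smoother test functions, the greedy mixture beats the $1/\sqrt k$ rate of an independent sample from $P$. Let $d_{BL}$ be the largest difference of expectations over 1-Lipschitz functions with values in $[0,1]$.

**Corollary 2.9.** *Let $P\in\mathcal P_\infty$ have a density of total variation $V$. With Barron's or optimal weights and $\sigma=k^{-1/3}$,*
$$\operatorname{avg}_k d_{BL}(P,P_j)\le C(1+V)k^{-2/3}.$$

We have not determined whether the logarithm in Theorem 2.2 is necessary, or whether optimal weights can beat the lower bound of Theorem 2.7.

## Proofs

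Below, $E$ denotes expectation under $X\sim\bar\Phi_Q$, and $E_Q$ denotes integration over $\gamma\sim Q$ with $x$ fixed. On $\{g>0\}$ put $\ell_\gamma=\phi_\gamma/g$ and $r_j=p_j/g$. Then $E_Q\ell_\gamma=1$, $Er_j\le1$ and $0\le D_j\le\log2$. We begin with three elementary facts.

First, $\rho(u):=u-\log(1+u)=\int_0^u\frac{z}{1+z}\,dz$ satisfies
$$\frac{u^2}{2\max\{1,1+u\}}\le\rho(u)\le\min\{|u|,u^2\}\qquad(u\ge-2/3).\tag{1}$$

Second, $D_j=E\rho(\frac{r_j-1}2)+\frac12(1-Er_j)$. By (1),
$$\int\frac{(g-p_j)^2}{g+p_j}=E\frac{(1-r_j)^2}{1+r_j}+(1-Er_j)\le8D_j .\tag{2}$$

Third, $\epsilon_j=E\,E_Q[\ell_\gamma\min\{1,\ell_\gamma/j\}]$ is nonincreasing, while $j\epsilon_j$ is nondecreasing. The same holds for $\epsilon^*_j$ and for the running means of both sequences, and each running mean dominates its sequence. Since $E_Q[\ell_\gamma;\ell_\gamma\ge1/2]\ge1/2$, we have $\epsilon_j\ge1/(4j)$. Since $\phi^*\ge g$, we have $\epsilon_j^*\ge1/j$.

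**Proof of Theorem 2.1.** For optimal weights, let $\alpha_j$ stand for $2/(j+1)$ in this proof, since an optimal step is at least as good as any step with that weight. Fix $j\ge2$ and write $\alpha=\alpha_j$, $r=r_{j-1}$ and
$$v_\gamma=\frac{\ell_\gamma-r}{1+r}\in[-1,\ell_\gamma].$$
The greedy choice gives
$$D_{j-1}-D_j\ge E\log(1+\alpha v_\gamma)\quad\text{for every }\gamma.\tag{3}$$

We average (3) over a perturbation of $Q$. Given $h:\Gamma\to[0,1]$, let $Q'$ have density $1+h-E_Qh\in[0,2]$ with respect to $Q$. Put $\psi=\hat h-E_Qh$. Then $E_{Q'}\ell_\gamma=1+\psi$, $|\psi|\le1$ and $E\psi=0$. Since $\psi$ vanishes on $\{g=0\}$,
$$e_{j-1}=\sup_h E[\psi(1-r)].$$
By (1), $\rho(\alpha v_\gamma)\le\alpha^2+\alpha\ell_\gamma\min\{1,\alpha\ell_\gamma\}$. Using $\alpha\le2/j\le8\epsilon_j$ and $Q'\le2Q$, we get $E\,E_{Q'}\rho(\alpha v_\gamma)\le12\alpha\epsilon_j$. Hence
$$D_{j-1}-D_j\ge\alpha\,E\frac{1+\psi-r}{1+r}-12\alpha\epsilon_j .\tag{4}$$

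Take $h=0$ first. Because $\log\frac2{1+r}\le\frac{1-r}{1+r}$, (4) gives
$$D_j\le(1-\alpha_j)D_{j-1}+12\alpha_j\epsilon_j .$$
Also $D_1\le\log2\le12\epsilon_1$. For $\alpha_j=2/(j+1)$, induction gives
$$k(k+1)D_k\le24\sum_{j\le k}j\epsilon_j\le24k^2\epsilon_k.$$
For $\alpha_j=1/j$, it gives $kD_k\le12\sum_{j\le k}\epsilon_j$. Thus $D_k\le24\delta_k$, where $\delta_k$ denotes $\epsilon_k$ or, for equal weights, its running mean.

For general $h$, put $\Delta=E\frac{(1-r)^2}{1+r}$ and use the identity
$$\frac{1-r}{1+r}=\frac{1-r}2+\frac{(1-r)^2}{2(1+r)}.$$
It gives $E\frac{1-r}{1+r}\ge\Delta/2$. Since $E\psi=0$, it also gives
$$E\frac\psi{1+r}=\frac12E\Big[\psi\frac{1-r}{1+r}\Big]\ge\frac14E[\psi(1-r)]-\frac\Delta4 .$$
Substitute these in (4) and take the supremum over $h$:
$$\tfrac14\alpha_je_{j-1}\le D_{j-1}-D_j+12\alpha_j\epsilon_j .\tag{5}$$

Sum (5) over $\lceil k/2\rceil+1\le j\le k+1$. There are at least $(k+1)/2$ terms. Each $\alpha_j$ is at least $1/(k+1)$, and their sum is at most 2. Therefore
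$$\tfrac18\operatorname{avg}_ke_j\le D_{\lceil k/2\rceil}+24\delta_{\lceil k/2\rceil}\le96\delta_k .\qquad\square$$

**Proof of Theorem 2.2.** Let $\delta$ be $\epsilon_k^*$ or, for equal weights, its running mean. Since $1/k\le\delta\le1$, we may assume $k\ge16$. For $3k/4\le j\le k$ we have $\epsilon_j\le C\delta$ and $D_j\le C\delta$.

By (5), it is enough to show that $D_j$ cannot fall quickly just before step $k$. The reason is that the components chosen later were also available earlier.

Put $w_j=j$ for Barron's weights and $w_j=1$ for equal weights. With $W_j=\sum_{i\le j}w_i$, we have $\alpha_j=w_j/W_j$. The weight of component $j$ in $P_k$ is $a_j=w_j/W_k$. Define
$$\beta_t=\sum_{j=t}^ka_j=1-\frac{W_{t-1}}{W_k},\qquad t_0=\lceil3k/4\rceil+1 .$$
For $t_0\le t\le j\le k$,
$$\beta_t\le\tfrac12,\qquad(1-\beta_t)\alpha_t\le a_j\le\alpha_t\le3/k .\tag{6}$$
Indeed, $W_{t-1}/W_k\ge9/16$, $a_j\ge w_t/W_k$ and $a_j\le\alpha_k$.

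Fix such a $t$, and abbreviate $\alpha=\alpha_t$ and $\beta=\beta_t$. For $t\le j\le k$, set
$$v_j=\frac{\ell_{\gamma_j}-r_{t-1}}{1+r_{t-1}},\qquad u_j=a_jv_j,\qquad\theta=\min\Big\{1,\frac{\phi^*}{kg}\Big\}.$$
Then $D_{t-1}-D_k=E\log(1+\sum_ju_j)$ and $E\theta\le\delta$. Because $|v_j|\le\phi^*/g$, we also have $\min\{1,\alpha|v_j|\}\le3\theta$.

*Separating the later components.* We claim that, pointwise,
$$\log\Big(1+\sum_ju_j\Big)\le\sum_j\log(1+u_j)+12\beta\theta .\tag{7}$$
List the negative $u_j$ first. Their sum is at least $-\beta$. Let $I$ be the longest initial segment of the list whose sum $A$ is nonpositive. Then $\sum_I|u_j|\le2\beta$, and $\rho(u_j)\le3\theta|u_j|$ by (1). Consequently,
$$\log(1+A)\le A\le\sum_I\log(1+u_j)+6\beta\theta .$$
If a next term $u$ exists, it is positive, and
$$\log\frac{1+A+u}{(1+A)(1+u)}\le\frac{|A|u}{(1+A)(1+u)}\le2\beta\min\{1,u\}\le6\beta\theta .$$
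After this term, the partial sum and all remaining terms are nonnegative. Subadditivity of $\log(1+\cdot)$ on $[0,\infty)$ finishes the proof of (7).

*Changing their weights.* For $z\ge-2/3$ and $0\le\lambda\le1$, concavity gives
$$\log(1+\lambda z)\le\log(1+z)-\frac{(1-\lambda)z}{1+z}\le\lambda\log(1+z)+(1-\lambda)\frac{z^2}{1+z}.$$
Take $z=\alpha v_j$ and $\lambda=a_j/\alpha$. By (6), $1-\lambda\le\beta$ and
$$\frac{z^2}{1+z}\le3|z|\min\{1,|z|\}\le18\theta a_j|v_j|.$$
Moreover, $\sum_ja_j|v_j|\le\sum_ja_j(1+\ell_{\gamma_j})\le1+r_k$. Insert these bounds in (7), take expectations, and apply (3) at step $t$ to each $\gamma_j$. This yields
$$D_{t-1}-D_k\le\frac{\beta_t}{\alpha_t}(D_{t-1}-D_t)+\beta_t\kappa,\qquad\kappa:=E[\theta(30+18r_k)].\tag{8}$$
Since $r\le3+3(1-r)^2/(1+r)$ for $r\ge0$, (2) gives $\kappa\le C(\delta+D_k)\le C\delta$.

*Iterating.* For $t<k$, (6) implies $a_t\le\alpha_t\le\beta_t$, so $0\le1-\alpha_t/\beta_t\le\beta_{t+1}/\beta_t$. Rearranging (8) gives
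$$D_t-D_k\le(1-\alpha_t/\beta_t)(D_{t-1}-D_k)+\alpha_t\kappa .$$
Let $x_t=(D_{t-1}-D_k)_+/\beta_t$. Since $\beta_{t+1}\ge(k-t)\alpha_t/2$,
$$x_{t+1}\le x_t+\frac{2\kappa}{k-t}.$$
The sum defining $\beta_{t_0}$ has $\lfloor k/4\rfloor\ge k/8$ terms, each at least $1/(2k)$. So $x_{t_0}\le16D_{t_0-1}\le C\delta$.

Now take $m=\lceil k\delta/16\rceil\le k/8$ and $t=k-m+1\ge t_0$. Then
$$x_t\le C\delta+2\kappa\log(ek/m)\le C\delta\log(e/\delta).$$
Sum (5) over $t\le j\le k$ and use $\sum_{j=t}^k\alpha_j\ge\beta_t$. Some $j$ in this range must have $e_{j-1}\le4x_t+C\delta$. For that $j$,
$$e_k-e_{j-1}\le d_{TV}(P_k,P_{j-1})\le\beta_t\le3m/k\le6\delta .\qquad\square$$

**Proof of Proposition 2.3.** Let the target be the law of independent fair signs $(\xi,\zeta_1,\zeta_2,\dots)$, and adjoin one point to which it gives no mass. Put $\zeta_0=0$ and $\eta_i=1/(100i)$.

The family contains the two distributions with likelihood ratios $1\pm\xi$, and $Q$ is uniform on these, so $c_Q^2=2$. For each $i\ge1$, it also contains a member with mass $\eta_i$ at the extra point and likelihood ratio
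$$\ell_i=1-\eta_i+(\zeta_i-\zeta_{i-1})/4 .$$

Suppose the first $j-1$ steps chose members $1,\dots,j-1$. Step $j$ maximizes $E\log(j+\sum_{i<j}\ell_i+\ell)$ over the available ratios $\ell$. Let $A=2j-\sum_{i<j}\eta_i\in[2,2j]$. The objective has the form
$$E\log(A-\eta+Y)=\tfrac12E\log\big((A-\eta)^2-Y^2\big),$$
where $\eta\ge0$ is the candidate's mass at the extra point and $Y$ is symmetric with $|Y|\le5/4$.

For member $j$ we have $Y=\zeta_j/4$, so the objective is at least $\frac12\log(A^2-\frac1{25}-\frac1{16})$. Every other candidate has $EY^2\ge1/8$, so by Jensen's inequality its objective is at most $\frac12\log(A^2-\frac18)$. Member $j$ is therefore chosen. By induction,
$$D_k\ge\tfrac12(1-Er_k)=\frac1{2k}\sum_{i\le k}\eta_i\ge\frac{\log(k+1)}{200k}.\qquad\square$$

**Proof of Lemma 2.4.** Put $w=f-\hat h$. Then $|w|\le1$, and $\int w^2g\le\tau$ by the conditional Jensen inequality. Let $I=\int|w|\,|p_k-g|$. By Cauchy–Schwarz and (2),
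$$I^2\le8D_k\int w^2(p_k+g)\le8D_k(2\tau+I).$$
Hence $I\le8D_k+4\sqrt{\tau D_k}\le10D_k+2\tau$. Add $|\int\hat h\,(p_k-g)|\le e_k$. $\square$

**Proof of Corollary 2.5.** Here $X=\mu+Z$, with $\mu\sim P$ and $Z\sim N(0,\sigma^2)$ independent. Take $h=f=\mathbf 1_{(-\infty,x]}$ in Lemma 2.4. Then $\tau$ is the probability that $x$ separates $\mu$ from $\mu+Z$, so $\tau\le p_{\max}\mathbb E|Z|\le p_{\max}\sigma$. The distribution functions of $P$ and $\bar\Phi_P$ differ at $x$ by at most $\tau$. Therefore
$$d_K(P,P_j)\le e_j+10D_j+3p_{\max}\sigma .$$
Apply Theorems 2.1 and 2.2. $\square$

**Proof of Lemma 2.6.** (a) Fix $j\le k$. Put $\alpha=\alpha_j\in[1/k,1]$ and $q=(1-\alpha)p_{j-1}$, with $q=0$ when $j=1$. Step $j$ maximizes
$$J(\mu)=\int g\log\Big(1+\frac{\alpha\phi_\mu}{g+q}\Big).$$
We show that no $\mu\ge3$ is a maximizer. Note that $\sigma\le\sqrt{c_0}\le1/2$. Define
$$\Psi(y)=\int y\log(1+\alpha\phi_0/y),\qquad T=\int_{|z|\ge1}\log(1+\alpha\phi_0(z))\,dz\le\alpha\sigma^2 .$$

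We have $g\le1$ everywhere and $g\le b+\sigma^2\le2b$ on $[2,\infty)$. Since $y\log(1+a/y)$ increases in $y$ for $a>0$,
$$J(\mu)\le\Psi(2b)+T\qquad(\mu\ge3).\tag{9}$$

On $[0,1]$ we have $g\ge1/6$, and $q\le2$ on a subset of measure at least $1/2$. On that subset, the integrand of $J(\mu)$ is at least $\frac1{18}\log(1+\alpha\phi_\mu)$. Averaging over $\mu\in[-1,2]$ gives
$$\max_\mu J(\mu)\ge(\Psi(1)-T)/108 .\tag{10}$$

To compare these, write $\Psi(y)=y\sigma\Lambda(u/y)$, where
$$u=\frac{\alpha}{\sqrt{2\pi}\,\sigma},\qquad\Lambda(u)=\int\log(1+ue^{-z^2/2})\,dz .$$
Splitting the integral where $ue^{-z^2/2}=1$ shows that $\Lambda(u)$ is within constant factors of $u$ for $u\le1$, and of $(1+\log u)^{3/2}$ for $u\ge1$. In particular, $\Lambda(u)\le C\sqrt u$ for all $u$.

Let $y\le1$. If $u\ge1$, then
$$y\Lambda(u/y)\le Cy(1+\log(1/y))^{3/2}\Lambda(u)\le C\sqrt y\,\Lambda(u).$$
If $u\le1$, then $y\Lambda(u/y)\le C\sqrt{yu}\le C\sqrt{y/u}\,\Lambda(u)$. The assumption on $b$ gives $b\le\sqrt{2\pi}\,c_0\min\{1,u\}$, so in both cases
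$$\Psi(2b)\le C\sqrt{c_0}\,\Psi(1).$$
Also $\Psi(1)\ge c\min\{\alpha,\sigma\}\ge c\alpha\sigma$, so $T\le C\sqrt{c_0}\,\Psi(1)$.

For $c_0$ small enough, the right side of (9) is less than that of (10). Thus the first $k$ components all have means below 3. By Chebyshev's inequality,
$$P_j([5,\infty))\le\sigma^2/4\le bR/4,$$
whereas $P([5,\infty))=bR$.

(b) Let $M$ be the mixture, $\pi$ its mixing measure, and $d$ its Kolmogorov distance from the uniform distribution. We may assume $d\le\sigma$. Every interval $I$ of length $\sigma$ satisfies
$$\pi(I)/3\le M(I)\le\sigma+2d\le3\sigma.$$
Summing over a partition of the line into such intervals shows that the density of $M$ has derivative bounded in absolute value by $C_1/\sigma$, for an absolute constant $C_1\ge1$. For $0<y\le1$, it follows that
$$y-4d\le M([0,y])-M([-y,0])\le C_1y^2/\sigma .$$
Taking $y=\min\{1,\sigma\}/(2C_1)$ gives $d\ge y/8$. $\square$

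**Proof of Theorem 2.7.** For any $P$ and any $A>0$, splitting the integral at $|x|=A+1$ gives
$$\epsilon_k^*\le\frac{2A+2}{k\sigma}+P(|\mu|>A)+\sigma^2 .\tag{11}$$
For $P\in\mathcal P_s$ and $k\sigma\ge1$, take $A=10(k\sigma)^{1-\nu}$. Markov's inequality, or the support condition when $s=\infty$, gives
$$\epsilon_k^*\le23(k\sigma)^{-\nu}+\sigma^2 .\tag{12}$$
The upper bounds are trivial if $\sigma>1$ or $k\sigma<1$. Otherwise they follow from (12) and Corollary 2.5, since $x\log(e/x)$ increases on $(0,1]$ and $\sigma^2\log(e/\sigma^2)\le C\sigma$.

The uniform distribution on $[0,1]$ belongs to $\mathcal P_s$, so Lemma 2.6(b) gives the lower bound $c\min\{1,\sigma\}$. Put $b=c_0\min\{1,1/(k\sigma)\}$. It remains to obtain the lower bound $cb^\nu$.

If $b<\sigma^2$, then $b^\nu\le\sqrt b\le\min\{1,\sigma\}$, and we are done. Otherwise let $R=(2b)^{\nu-1}\ge1$, so that $bR=(2b)^\nu/2\le1/2$. For finite $s$, the $s$th absolute moment of $P^{b,R}$ is at most
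$$1+bR(6R)^s=1+6^s/2\le10^s.$$
For $s=\infty$, its support lies in $[0,6]$. Hence $P^{b,R}\in\mathcal P_s$, and Lemma 2.6(a) gives error at least $\frac38(2b)^\nu$ at every step $j\le k$. $\square$

**Proof of Corollary 2.8.** Suppose $\sigma_k\to0$ and $k\sigma_k\to\infty$. By (11), at bandwidth $\sigma_k$ we have $\epsilon^*_{\lceil\eta k\rceil}\to0$ for every fixed $\eta\in(0,1]$. The running mean is at most $\eta+\epsilon^*_{\lceil\eta k\rceil}$, so it too tends to zero. Corollary 2.5 gives convergence.

If $\sigma_k\not\to0$, Lemma 2.6(b) rules out convergence for the uniform distribution. Suppose instead that $\sigma_k\to0$ but $k\sigma_k\le A$ along a subsequence, with $A\ge1$. Take the fixed distribution $P^{b,1}$ with $b=c_0/A$. By Lemma 2.6(a), the error is eventually at least $3b/4$ along that subsequence. $\square$

**Proof of Corollary 2.9.** Let $f$ be 1-Lipschitz with values in $[0,1]$. Lemma 2.4 with $h=f$ has $\tau\le\sigma^2$. If $p$ is the density of $P$, the function $z\mapsto\int f(x+z)p(x)\,dx$ has derivative $\int f'(x)p(x-z)\,dx$, which is $V$-Lipschitz in $z$. Since $\mathbb EZ=0$, this gives $|\int f(g-p)|\le V\sigma^2/2$. Therefore
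$$d_{BL}(P,P_j)\le e_j+10D_j+(2+V/2)\sigma^2 .$$
Apply Theorem 2.1 and (12) with $\nu=1$. $\square$

## References

[S] Source manuscript on Hellinger and K-divergence approximation by greedy mixtures. The title and authors are omitted in the copy consulted.

F. Bach. Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization*, 2015.

F. Bach, S. Lacoste-Julien and G. Obozinski. On the equivalence between herding and conditional gradient algorithms. *ICML*, 2012.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 1993.

W. D. Brinda. *Adaptive Estimation with Gaussian Radial Basis Mixtures*. PhD thesis, Yale University, 2018.

T. Campbell and X. Li. Universal boosting variational inference. *NeurIPS*, 2019.

Y. Chen, M. Welling and A. Smola. Super-samples from kernel herding. *UAI*, 2010.

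K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Transactions on Algorithms*, 2010.

M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Transactions on Information Theory*, 2006.

M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 1992.

T. Lardy, P. Grünwald and P. Harremoës. Reverse information projections and optimal e-statistics. *IEEE Transactions on Information Theory*, 2024.

J. Q. Li. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999.

J. Q. Li and A. R. Barron. Mixture density estimation. *NIPS*, 1999.

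O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.

S. Steinerberger. Polynomials with zeros on the unit circle: regularity of Leja sequences. *Mathematika*, 2021.
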